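\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\btheta}{\bm{\theta}}
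\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rarrowp}{\xrightarrow{\bbP}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}

\title{Universality in Linear Models with Arbitrary Regularizers}
\author{Claude}
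\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Gaussian universality for regularized least squares when the dimension is at most proportional to the sample size. The regularizer may be non-convex, non-smooth and non-separable, and it may encode hard constraints. Apart from a normalization, it only has to keep the weights bounded. The data may come from any finite mixture whose centered components have uniformly square integrable marginals and satisfy a weak law of large numbers for quadratic forms. We show that this law of large numbers is also necessary. The optimal value is universal, and the data can be coupled with Gaussian data so that the solution of one problem nearly solves the other. For strongly convex regularizers the two solutions become close in Euclidean norm. Under a singular value condition, the same conclusions hold for interpolators, such as those found by stochastic mirror descent. These results strengthen the universality theorems of Ghane, Akhtiamov and Hassibi. The main tool is a partition of the Euclidean ball into subexponentially many cells, on each of which the projections of the data are Gaussian up to one shared random shift.
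\end{abstract}

\section{Introduction}

Most exact results on high-dimensional linear models are derived for Gaussian data. Transfer learning is a typical example. Pretrained weights $\bw_0\in\bbR^d$ are adapted to a target sample $(\bA,\by)$, either by minimizing a squared loss plus a penalty $f$, or by running gradient descent until the sample is fitted. In the second case the iterates converge to the solution of
\begin{equation}\label{eq:intro}
\min_{\bw} f(\bw)\quad\text{s.t.}\quad \bA\bw=\by
\end{equation}
with $f(\bw)=\|\bw-\bw_0\|^2$. For mirror descent, $f$ is a Bregman divergence instead \citep{gunasekar,azizan}. A Gaussian analysis of these problems is informative about other data only if the answer is \emph{universal}, that is, determined by the first two moments of each class.

\citet{gah} proved universality for both problems. Their data may have dependent coordinates, provided that the marginals have six bounded moments and that quadratic forms have vanishing variance. Their regularizer must be strongly convex. It must also satisfy, up to uniform approximation, a third-derivative bound modeled on separable functions. This excludes several common ways to fine-tune, such as changing few weights, restricting the update to low rank, or quantizing it.

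We show that the shape of the regularizer plays no role in universality. The difficulty is that a general $f$ can force the weights into directions $\bw$ in which a data point $\ba$ has a far from Gaussian projection $\ba^T\bw$. Without convexity, the minimizer may also jump when one sample is replaced. We avoid both issues by proving a structure theorem about the data alone. Concentration of quadratic forms implies that the ball splits into $e^{o(n)}$ cells such that, on each cell, the process $\ba^T\bw$ looks like $\ba^T\bp+\bg^T(\bw-\bp)$. Here $\bp$ depends only on the cell and $\bg$ is an independent Gaussian vector. The cells are few enough to be treated one at a time. Within a cell, rotational invariance shows that the squared loss sees only the length of the non-Gaussian part.

\subsection{Related Works}

For designs with independent entries, universality of regularized regression was developed by \citet{mn}, \citet{ph} and \citet{hs}. \citet{ot} studied restricted singular values of such designs. They give lower bounds for general index sets and matching upper bounds for convex ones. Dependence within a row was allowed by \citet{ash} for convex recovery problems, by \citet{ls} for block-dependent designs, and by \citet{gah}, whose two main theorems are our starting point.

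Another line of work relies on a central limit theorem for the projections $\ba^T\bw$ \citep{hl,ms,dandi}. The framework of \citet{ms} covers general losses and non-convex problems. It assumes subgaussian rows and a feasible set on which every projection is asymptotically Gaussian. For $\pm1$ entries, the latter assumption already fails on the unit ball.

The closest recent result is due to \citet{ks}. In their work on ellipsoid fitting, they prove universality of constrained least squares under concentration hypotheses that include a variance bound for quadratic forms. They need no central limit theorem. Their argument uses self-concordant barriers and concerns convex domains. For smooth convex losses, \citet{yaakoubi} describe non-Gaussian risk minimization with smooth strongly convex penalties. \citet{zhang} extend this description to non-smooth strongly convex penalties and to the Lasso, for losses of bounded slope and data satisfying a Poincar\'e inequality. We need neither convexity nor moments beyond the second. On the other hand, we treat only the squared loss and, unlike several of these works, we obtain no rates.

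Models that keep a small non-Gaussian part and make the rest Gaussian have been used for specific distributions. \citet{ot} separate the large coordinates of $\bw$, \citet{wen} condition on a signal subspace for random features, and \citet{mw} separate the large eigenvalues in ellipsoid fitting. We borrow this idea. What we add is that such a decomposition exists whenever quadratic forms concentrate, even when there is no coordinate structure to suggest one.

Concentration of quadratic forms is a classical hypothesis for the spectrum of sample covariance matrices \citep{bz}. \citet{yaskov} showed that it characterizes the validity of the Marchenko--Pastur law for all projections of an isotropic vector, and \citet{mm} derive a local law from a quantitative version. Our necessity theorem is an analogue of Yaskov's.

Some of our tools are also borrowed. Lemma \ref{lem:shift} is the Gaussian shift argument behind the dual Sudakov inequality \citep[Section 3.3]{lt}, and its application to a nonlinear map is inspired by \citet{latala}. Lemma \ref{lem:stable} is in the spirit of the work of \citet{hall} on random projections. Lemma \ref{lem:swap} is a Lindeberg replacement that uses the polynomial approximation of the free energy from \citet{ms}.

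\subsection{Outline of the Paper}

Section \ref{sec:form} describes the model and lists our contributions. Section \ref{sec:main} states the theorems, Section \ref{sec:app} applies them to fine-tuning, and Section \ref{sec:con} concludes. All proofs are in the appendices. The main new argument is in Appendices \ref{app:lemmata} and \ref{app:block}, which do not depend on the others.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations and definitions}

Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean norm, $\bbB_R$ for the closed ball of radius $R$ about the origin, $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. All objects may depend on the sample size $n$, except those called fixed or constant. Limits are taken as $n\to\infty$, and $d=O(n)$ throughout. For random vectors $X,Y$ in $\bbR^q$, the distance $d_{BL}(X,Y)$ is the supremum of $|\bbE F(X)-\bbE F(Y)|$ over $1$-Lipschitz $F$ with $|F|\le1$.

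A function $f$ is \emph{strongly convex} if $f-M\|\cdot\|^2$ is convex for a constant $M>0$. A real function $\psi$ on $\bbR^d$ is \emph{equicontinuous on balls} if, on every fixed $\bbB_R$, it has a modulus of continuity independent of $n$.

\begin{definition}\label{def:adm}
Let $\bz\in\bbR^D$, with $D=O(n)$, be a random vector that is not necessarily centered, and let $\bSigma=\bbE\bz\bz^T$. We call $\bz$ \emph{admissible} if
\begin{gather}
\lim_{T\to\infty}\ \sup_n\ \sup_{\|\bu\|\le1}\bbE\bigl((\bz^T\bu)^2-T\bigr)_+=0,\tag{U}\label{U}\\
\eta_n:=\frac1n\sup_{\|\bC\|_{op}\le1}\bbE\bigl|\bz^T\bC\bz-\tr(\bSigma\bC)\bigr|\longrightarrow0.\tag{Q}\label{Q}
\end{gather}
\end{definition}

Condition \eqref{U} is uniform integrability of the squared marginals. It holds if their moments of some order $2+\epsilon$ are bounded. It implies $\bSigma\preceq K\bI$ for a constant $K$, and we reserve this letter for such a bound. Centered Gaussian vectors with bounded covariance are admissible. More generally, so are centered vectors satisfying a Poincar\'e inequality with a bounded constant.

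Admissibility is preserved if we append a coordinate whose square is uniformly integrable, however it depends on $\bz$. Indeed, the new terms in a quadratic form are bounded in $L^1$, and
\begin{equation}\label{eq:ui}
\bigl((x+y)^2-T\bigr)_+\le2(x^2-T/4)_++2(y^2-T/4)_+.
\end{equation}

\subsection{The Setting}

A data set $\calA=(\bA,\by)$ consists of a matrix $\bA\in\bbR^{n\times d}$ with rows $\ba_i^T$ and labels $\by\in\bbR^n$.

\begin{definition}\label{def:block}
A data set is \emph{block-admissible} if its indices split into a fixed number of blocks $I_1,\dots,I_k$, of sizes $n_j=\Theta(n)$, such that
\[
(\ba_i,y_i)=(\bmu_j,b_i)+\bz_i,\qquad i\in I_j,
\]
where:
\begin{enumerate}
\item The $\bz_i\in\bbR^{d+1}$ are independent and centered. Within each block they are copies of one admissible vector.
\item The means $\bmu_j\in\bbR^d$ are deterministic and of arbitrary size.
\item The vector $\bb$ is deterministic and
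\begin{equation}\label{eq:b}
\lim_{T\to\infty}\sup_n\frac1n\sum_i(b_i^2-T)_+=0.
\end{equation}
\end{enumerate}
The \emph{matching Gaussian data set} $\calG=(\bG,\tilde\by)$ is obtained by replacing each $\bz_i$ with a centered Gaussian vector of the same covariance.
\end{definition}

Deterministic labels correspond to $\by=\tilde\by=\bb$. Labels may also be nonlinear and noisy functions of the features. For a regularizer $f$ and $\lambda>0$, put
\[
L(\bw;\calA)=\frac1n\|\bA\bw-\by\|^2,\qquad H_\lambda(\bw;\calA)=\lambda L(\bw;\calA)+f(\bw).
\]
The explicit and implicit regularization problems are
\[
\Phi_\lambda(\calA)=\min_{\bw}H_\lambda(\bw;\calA),\qquad \Phi_\infty(\calA)=\inf\{f(\bw):\bA\bw=\by\}.
\]
We write $\bw_\lambda(\calA)$ and $\bw_\infty(\calA)$ for any measurable choice of minimizers, with $\bw_\infty=\bzero$ if $\Phi_\infty=\infty$. For $\calS\subset\bbR^d$ we also set $\Phi_\lambda^{\calS}(\calA)=\inf_{\bw\in\calS}H_\lambda(\bw;\calA)$.

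\subsection{Our Contributions}

\textbf{Arbitrary regularizers.} Theorem \ref{thm:explicit} removes both the strong convexity and the third-order condition of \citet{gah}. It places no restriction on the directions that the weights may take.

\textbf{A necessary and sufficient condition on the data.} Six moments are replaced by \eqref{U}, and the variance bound is replaced by \eqref{Q}. Given \eqref{U}, condition \eqref{Q} is exactly what universality requires (Theorem \ref{thm:necessary}).

\textbf{Universality of the whole solution.} We compare the weight vectors themselves through a coupling. In the strongly convex case this covers all equicontinuous test functions. Theorem \ref{thm:implicit} does the same for \eqref{eq:intro}.

\textbf{A structure theorem for projections.} Theorem \ref{thm:cells} describes the projections of an admissible vector in all directions, including the non-Gaussian ones.

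\section{Main Result}\label{sec:main}

We first list the hypotheses. The last two are used only for implicit regularization.

\begin{assumptions}\label{assum}\leavevmode
\begin{enumerate}
\item $\calA$ is block-admissible and $\calG$ is its matching Gaussian data set.
\item $f:\bbR^d\to[0,\infty]$ is deterministic and lower semicontinuous.
\item Some deterministic $\bw^\circ$ satisfies $f(\bw^\circ)+\max_j|\bmu_j^T\bw^\circ|=O(1)$.
\item For each fixed $t$, the set $\{f\le t\}$ lies in a ball $\bbB_{R(t)}$ whose radius is independent of $n$.
\item For a constant $c>0$, both $\bA\bA^T\succeq cn\bI$ and $\bG\bG^T\succeq cn\bI$ with probability tending to one.
\item At least one of the following holds.
\begin{enumerate}
\item $f$ is finite and equicontinuous on balls.
\item There is a constant $K_f$ such that, for each of the two data sets and with probability tending to one, for every $\lambda\ge1$ some minimizer $\bw$ of $H_\lambda$ satisfies $\|\lambda\nabla L(\bw)\|\le K_f$. If $f$ is differentiable at $\bw$, this says $\|\nabla f(\bw)\|\le K_f$.
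\end{enumerate}
\end{enumerate}
\end{assumptions}

Since the means may be large, we measure distances by $\|\bw\|_\mu=\|\bw\|+\max_j|\bmu_j^T\bw|$.

\begin{theorem}\label{thm:explicit}
Suppose that parts (1)--(4) of Assumptions \ref{assum} hold, and fix $\lambda>0$.
\begin{enumerate}
\item (Universality of the optimal value) There is a bounded deterministic sequence $\phi_n$ such that $\bbE|\Phi_\lambda(\calD)-\phi_n|\to0$ for $\calD\in\{\calA,\calG\}$. Moreover, for each fixed $t>0$ and both choices of $\calD$,
\begin{equation}\label{eq:sets}
\sup_{\calS\subset\bbR^d}\bbE\bigl|\Phi_\lambda^{\calS}(\calD)\wedge t-m_n(\calS)\bigr|\to0,\qquad m_n(\calS):=\bbE\bigl[\Phi_\lambda^{\calS}(\calG)\wedge t\bigr].
\end{equation}
\item (Universality of the solution) There is a coupling of $\calA$ and $\calG$ under which
\[
H_\lambda\bigl(\bw_\lambda(\calA);\calG\bigr)-\Phi_\lambda(\calG)\rarrowp0.
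\]
\item (Strongly convex case) If $f$ is strongly convex, then under this coupling
\[
\|\bw_\lambda(\calA)-\bw_\lambda(\calG)\|_\mu\rarrowp0.
\]
Furthermore, for every $\psi$ equicontinuous on balls there are deterministic $c_n$ such that $\psi(\bw_\lambda(\calD))-c_n\rarrowp0$ for $\calD\in\{\calA,\calG\}$.
\end{enumerate}
\end{theorem}

The corresponding statement for interpolators is as follows.

\begin{theorem}\label{thm:implicit}
Suppose that all of Assumptions \ref{assum} hold.
\begin{enumerate}
\item (Universality of the optimal value) There is a bounded deterministic sequence $\phi_n$ such that $\Phi_\infty(\calD)-\phi_n\rarrowp0$ for $\calD\in\{\calA,\calG\}$.
\item (Universality of the solution) There is a coupling of $\calA$ and $\calG$ under which
\[
L\bigl(\bw_\infty(\calA);\calG\bigr)\rarrowp0\quad\text{and}\quad f\bigl(\bw_\infty(\calA)\bigr)-\Phi_\infty(\calG)\rarrowp0.
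\]
\item (Strongly convex case) If $f$ is strongly convex, then part 3 of Theorem \ref{thm:explicit} holds with $\lambda=\infty$.
\end{enumerate}
\end{theorem}

Condition \eqref{Q} cannot be weakened, even if one only cares about quadratic regularizers.

\begin{theorem}\label{thm:necessary}
Let the rows of $\bA$ be independent copies of a centered vector $\ba$ that satisfies \eqref{U}. Let $\by=\bzero$, and let $\calG$ be the Gaussian data set with the same first two moments. Suppose that $\bbE\Phi_1(\calA)-\bbE\Phi_1(\calG)\to0$ for every sequence of regularizers
\[
f(\bw)=(\bw-\bw_0)^T\bB(\bw-\bw_0),\qquad \|\bw_0\|\le1,\quad \bB\succeq\bI,\quad\|\bB\|_{op}=O(1).
\]
Then $\ba$ satisfies \eqref{Q}.
\end{theorem}

Theorems \ref{thm:explicit} and \ref{thm:implicit} rest on the next result, which involves no optimization problem.

\begin{theorem}\label{thm:cells}
Let $\bz\in\bbR^D$ be admissible with $\bbE\bz\bz^T=\bSigma$, let $\bg\sim\calN(\bzero,\bSigma)$ be independent of $\bz$, and fix $R>0$. There is a partition of $\bbB_R$ into $e^{o(n)}$ cells $\calC$, and there are points $\bp_{\calC}\in\bbB_R$, such that for every fixed $q$,
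\[
\max_{\calC}\ \sup_{\bw_1,\dots,\bw_q\in\calC}d_{BL}\Bigl(\bigl(\bz^T\bw_l\bigr)_{l\le q},\ \bigl(\bz^T\bp_{\calC}+\bg^T(\bw_l-\bp_{\calC})\bigr)_{l\le q}\Bigr)\longrightarrow0.
\]
For two admissible vectors with the same $\bSigma$, the same cells and points can be used.
\end{theorem}

We comment on the hypotheses.

\begin{remark}\label{rem:compare}
The setting of \citet{gah} is recovered by multiplying their rows by $\sqrt d$ and dividing their weights by $\sqrt d$. Their moment and variance conditions then give \eqref{U} and \eqref{Q} for the centered rows. Their regularizer $F$ becomes $f(\bw)=\frac2nF(\sqrt d\,\bw)$. They assume that $F$ is strongly convex with $F(\bzero)=O(d)$, and their proofs treat it as nonnegative. Parts (2)--(4) of Assumptions \ref{assum} then hold with $\bw^\circ=\bzero$. Parts (5) and (6b) are their singular value and gradient conditions, which their proof also uses for both matrices.

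Their labels are independent of $\bA$ and have bounded sixth moments. To cover them, condition on $\by$ and take $\bb=\by$. Our conclusions hold for every sequence satisfying \eqref{eq:b}, so they hold uniformly over $\frac1n\sum_ib_i^6\le C$ for each constant $C$. The centering sequences then depend on $\by$. No condition on $\Var(\|\by\|^2)$ is needed.
\end{remark}

\begin{remark}
The sequences $\phi_n$ and $c_n$ need not converge, since nothing relates the problems for different $n$. Whenever the Gaussian quantity has a limit, the non-Gaussian one has the same limit. Part (4) of Assumptions \ref{assum} can always be enforced by restricting the weights to a fixed ball.
\end{remark}

\begin{remark}\label{rem:U}
Theorem \ref{thm:explicit} is false if \eqref{U} is weakened to $\bSigma\preceq K\bI$.
\end{remark}

\begin{remark}\label{rem:smin}
The condition on $\bG$ in part (5) is automatic if $\liminf d/n>1$ and the feature covariances of the blocks are bounded below by a positive constant times $\bI$. The condition on $\bA$ cannot be omitted, even then.
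\end{remark}

Taking $f$ to be a pure constraint gives a two-sided comparison of restricted singular values over arbitrary sets.

\begin{corollary}\label{cor:rsv}
Let $\bA$ have independent, identically distributed, centered and admissible rows, and let $\bG$ match it. For any nonempty sets $\calS\subset\bbB_1$,
\[
\inf_{\bw\in\calS}\frac{\|\bA\bw\|}{\sqrt n}-\inf_{\bw\in\calS}\frac{\|\bG\bw\|}{\sqrt n}\rarrowp0.
\]
\end{corollary}

\section{Applications: Transfer Learning}\label{sec:app}

Let the pretrained weights $\bw_0$ be independent of the target sample. We condition on them and assume only that $\|\bw_0\|=O(1)$.

\subsection{Regression}

Take one block with centered features and labels. No linear model for the labels is assumed. Let $\mathcal U$ be any closed set of permitted updates that contains $\bzero$, and define
\[
f(\bw)=\begin{cases}\|\bw-\bw_0\|^2&\text{if }\bw-\bw_0\in\mathcal U,\\ \infty&\text{otherwise.}\end{cases}
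\]
For example, $\mathcal U$ may consist of sparse vectors, of matrices of bounded rank, or of the points of a grid. Parts (2)--(4) of Assumptions \ref{assum} hold with $\bw^\circ=\bw_0$. Hence the optimal training objective is universal for every such $\mathcal U$.

The generalization error $e(\bw)=\bbE(\ba^T\bw-y)^2$ is the same function of $\bw$ for the two data distributions. It transfers as soon as it is determined in the Gaussian problem.

\begin{corollary}\label{cor:reg}
For such data, let $f$ satisfy parts (2)--(4) of Assumptions \ref{assum}, and fix $\lambda>0$. Suppose there are numbers $e_n$ with the following property. For each $\epsilon>0$ there is a $\delta>0$ such that, with probability tending to one, every $\bw$ with $H_\lambda(\bw;\calG)\le\Phi_\lambda(\calG)+\delta$ satisfies $|e(\bw)-e_n|\le\epsilon$. Then
\[
e(\bw_\lambda(\calD))-e_n\rarrowp0\qquad\text{for }\calD\in\{\calA,\calG\}.
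\]
If $f$ is strongly convex, this conclusion always holds for suitable $e_n$. In that case it also holds for $\lambda=\infty$ under parts (5) and (6).
\end{corollary}

\subsection{Classification}

Take two blocks, with labels $+1$ and $-1$. For a fresh pair $(\ba,y)$ from any mixture of the two non-Gaussian classes, put $\mathrm{err}_\delta(\bw)=\bbP(y\,\ba^T\bw\le\delta)$. Thus $\mathrm{err}_0$ is the classification error.

\begin{corollary}\label{cor:class}
Let $f$ be strongly convex. Under the hypotheses and the coupling of Theorem \ref{thm:explicit}, or of Theorem \ref{thm:implicit} if $\lambda=\infty$, every fixed $\delta>0$ satisfies
\[
\mathrm{err}_{-\delta}(\bw_\lambda(\calG))-o_{\bbP}(1)\le\mathrm{err}_0(\bw_\lambda(\calA))\le\mathrm{err}_\delta(\bw_\lambda(\calG))+o_{\bbP}(1).
\]
\end{corollary}

Only the training set is made Gaussian here. The test point cannot in general be replaced as well \citep{ml,wen}.

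\section{Conclusion and future work}\label{sec:con}

For data with uniformly square integrable marginals, concentration of quadratic forms characterizes universality of regularized least squares, and convexity is not needed. Our proof is qualitative, and it would be useful to have rates. We also leave open the case in which every row has its own covariance. Finally, Lemma \ref{lem:swap} below works for any bounded Lipschitz loss. It may therefore help to describe how universality fails for other losses in non-convex problems.

\appendix

\section{Proof of part 1 of Theorems \ref{thm:explicit} and \ref{thm:implicit}}

Throughout the appendices we use the standard Gaussian Poincar\'e, Efron--Stein, bounded differences, symmetrization and contraction inequalities \citep{blm}. An infimum of continuous functions of the data is upper semicontinuous. The restricted minima below are therefore measurable for arbitrary index sets.

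We reduce Theorem \ref{thm:explicit} to the following statement about one block, which is proved in Appendix \ref{app:block}.

\begin{proposition}\label{prop:block}
Let $\bz,\bz'\in\bbR^D$ be admissible, with the same mean and the same second moment matrix. Let $\bZ$ and $\bZ'$ have as rows $m\le n$ independent copies of $\bz$ and $\bz'$, respectively. Let $\bb\in\bbR^m$ satisfy \eqref{eq:b}, and fix $R>0$. For $h:\bbB_R\to[0,\infty]$ not identically infinite, put
\[
V(\bZ,h)=\inf_{\bw\in\bbB_R}\Bigl\{\frac1n\|\bZ\bw-\bb\|^2+h(\bw)\Bigr\}.
\]
Then there are deterministic numbers $v_n(h)$ such that
\[
\sup_h\Bigl(\bbE|V(\bZ,h)-v_n(h)|+\bbE|V(\bZ',h)-v_n(h)|\Bigr)\to0.
\]
\end{proposition}

\subsection{Proof of part 1 of Theorem \ref{thm:explicit}}

Take $\calA$ and $\calG$ independent. Define $\iota_j(\bw)=(\bw,-1,\bmu_j^T\bw)\in\bbR^{d+2}$, so that
\begin{equation}\label{eq:lift}
\ba_i^T\bw-y_i=(\bz_i,1)^T\iota_j(\bw)-b_i,\qquad i\in I_j.
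\end{equation}
Let $\calW_R=\{\bw:\max_j\|\iota_j(\bw)\|\le R\}$.

We first restrict to $\calW_R$. Let $\bar\bz_j$ and $\bar b_j$ be the averages over $I_j$. Then $\bbE\|\bar\bz_j\|^2\le K(d+1)/n_j=O(1)$ and $\bar b_j=O(1)$. Averaging \eqref{eq:lift} over $I_j$ gives
\[
|\bmu_j^T\bw|\le\sqrt{(n/n_j)L(\bw;\calA)}+|\bar b_j|+\|\bar\bz_j\|(\|\bw\|+1).
\]
If $H_\lambda(\bw;\calA)\le t$, then $L(\bw;\calA)\le t/\lambda$ and $\|\bw\|\le R(t)$. The same reasoning applies to $\calG$. Hence, given $\epsilon>0$, there is a constant $R$ such that for each data set $\{H_\lambda\le t\}\subset\calW_R$ with probability at least $1-\epsilon$. On this event,
\begin{equation}\label{eq:restrict}
\Phi_\lambda^{\calS}\wedge t=\Phi_\lambda^{\calS\cap\calW_R}\wedge t\qquad\text{for all }\calS.
\end{equation}

Next we replace the blocks one at a time. Let $\calD_j$ take its first $j$ blocks from $\calG$ and the rest from $\calA$. Suppose that $f$ is finite somewhere on $\calS\cap\calW_R$, since otherwise the right side of \eqref{eq:restrict} equals $t$ for every data set. Condition on the blocks of $\calD_j$ other than the $j$th. For $\bw\in\calS\cap\calW_R$, let $h(\iota_j(\bw))$ be $f(\bw)/\lambda$ plus the contribution of those blocks to $L(\bw)$. Let $h=\infty$ elsewhere on $\bbB_R$. This is well defined because $\iota_j$ is injective.

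By \eqref{eq:lift}, the values $\Phi_\lambda^{\calS\cap\calW_R}(\calD_{j-1})$ and $\Phi_\lambda^{\calS\cap\calW_R}(\calD_j)$ equal $\lambda V(\bZ,h)$ and $\lambda V(\bZ',h)$. Here the rows of $\bZ$ are the admissible vectors $(\bz_i,1)$, $i\in I_j$, and the rows of $\bZ'$ are their Gaussian counterparts. Proposition \ref{prop:block} is uniform in $h$, so the expected absolute difference of the two values tends to zero uniformly in $\calS$. Summing over $j$, using \eqref{eq:restrict} and letting $\epsilon\to0$, we obtain
\[
\sup_{\calS}\bbE\bigl|\Phi_\lambda^{\calS}(\calA)\wedge t-\Phi_\lambda^{\calS}(\calG)\wedge t\bigr|\to0.
\]
Independence and Jensen's inequality give \eqref{eq:sets} for $\calA$. The triangle inequality then gives it for $\calG$.

Finally, $0\le\Phi_\lambda(\calD)\le\lambda L(\bw^\circ;\calD)+f(\bw^\circ)$. The vectors $\iota_j(\bw^\circ)$ are bounded. So \eqref{U}, \eqref{eq:ui}, \eqref{eq:b} and convexity of $x\mapsto(x-T)_+$ show that $L(\bw^\circ;\calD)$ is uniformly integrable. We may therefore take $\calS=\bbR^d$ and let $t\to\infty$. This proves the claim with $\phi_n=\bbE\Phi_\lambda(\calG)$. \qed

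\subsection{Proof of part 1 of Theorem \ref{thm:implicit}}

Following \citet{gah}, we show that the limit $\lambda\to\infty$ is uniform in $n$. Clearly $\Phi_\lambda\le\Phi_\infty$. We claim that for both data sets and every $\epsilon>0$,
\begin{equation}\label{eq:gap}
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\bbP\bigl(\Phi_\infty(\calD)-\Phi_\lambda(\calD)>\epsilon\bigr)=0.
\end{equation}
We write the proof for $\calA$ and work on the event $\bA\bA^T\succeq cn\bI$. There the pseudoinverse $\bA^+$ is a right inverse of norm at most $(cn)^{-1/2}$.

Under (6a), $f$ is bounded on each fixed ball uniformly in $n$, because $f(\bw^\circ)$ and $\|\bw^\circ\|$ are bounded. Hence $\Phi_\infty\le f(\bA^+\by)=O_{\bbP}(1)$. If $\Phi_\infty\le t$, then $\bw_\lambda\in\bbB_{R(t)}$ and $L(\bw_\lambda)\le t/\lambda$. The feasible point $\bw_\lambda-\bA^+(\bA\bw_\lambda-\by)$ is then within $\sqrt{t/(c\lambda)}$ of $\bw_\lambda$. Since $f(\bw_\lambda)\le\Phi_\lambda$, equicontinuity gives \eqref{eq:gap}.

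Under (6b), note that $\|\nabla L(\bw)\|^2\ge4cL(\bw)$ for all $\bw$. The minimizer in (6b) thus has $L(\bw)\le K_f^2/(4c\lambda^2)$. Evaluating $H_{2\lambda}$ at it gives $\Phi_{2\lambda}\le\Phi_\lambda+K_f^2/(4c\lambda)$. Summing along $\lambda,2\lambda,4\lambda,\dots$ gives
\[
\sup_{\lambda'>0}\Phi_{\lambda'}\le\Phi_\lambda+\frac{K_f^2}{2c\lambda}.
\]
For fixed data, these minimizers lie in a compact sublevel set of $f$. Any limit point as $\lambda'\to\infty$ is feasible, so lower semicontinuity gives $\Phi_\infty\le\sup_{\lambda'}\Phi_{\lambda'}$. This proves \eqref{eq:gap}.

By \eqref{eq:gap} and part 1 of Theorem \ref{thm:explicit}, both values $\Phi_\infty$ are $O_{\bbP}(1)$, and their difference tends to zero in probability when the data sets are independent. Now, if $X$ and $Y$ are independent and $\phi$ is a median of $Y$, then
\begin{equation}\label{eq:median}
\bbP(|X-\phi|>\epsilon)\le2\,\bbP(|X-Y|>\epsilon).
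\end{equation}
So for large $n$ we may take $\phi_n$ to be a median of $\Phi_\infty(\calG)$. \qed

\section{Proof of parts 2 and 3 of Theorems \ref{thm:explicit} and \ref{thm:implicit}}

We use the following form of Theorem 11 of \citet{strassen}. Let $P_1,P_2$ be probability measures on Euclidean spaces $E_1,E_2$, and let $\Omega\subset E_1\times E_2$ be closed and nonempty. Suppose that every closed $F\subset E_1$ satisfies
\[
P_1(F)\le P_2\bigl(\{x_2:(x_1,x_2)\in\Omega\text{ for some }x_1\in F\}\bigr)+\epsilon.
\]
Then some coupling of $P_1$ and $P_2$ gives $\Omega$ probability at least $1-\epsilon$.

\begin{lemma}\label{lem:couple}
Assume parts (1)--(4) of Assumptions \ref{assum}. Fix $\lambda,t,\epsilon>0$, and let $\hat\bw$ be a measurable function of $\calA$. For all large $n$ there is a coupling of $\calA$ and $\calG$ with
\[
\bbP\bigl(H_\lambda(\hat\bw;\calG)\wedge t\le H_\lambda(\hat\bw;\calA)+\epsilon\bigr)\ge1-\epsilon.
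\]
\end{lemma}

\begin{proof}
Put $\hat s=H_\lambda(\hat\bw;\calA)\wedge t$. We apply Strassen's theorem to the laws of $(\hat\bw,\hat s)$ and $\calG$, with
\[
\Omega=\bigl\{((\bw,s),\calD):H_\lambda(\bw;\calD)\wedge t\le s+\epsilon\bigr\}.
\]
This set is closed because $f$ is lower semicontinuous.

It suffices to consider closed $F$ with $\bbP((\hat\bw,\hat s)\in F)>\epsilon$. For some interval $J=[a,a+\epsilon/4]$, the event $\{(\hat\bw,\hat s)\in F,\ \hat s\in J\}$ has probability at least $\epsilon/\lceil4t/\epsilon\rceil$. Let
\[
\calS=\{\bw:(\bw,s)\in F\text{ for some }s\in J\}.
\]
On that event, $\Phi_\lambda^{\calS}(\calA)\wedge t\le a+\epsilon/4$. By \eqref{eq:sets} for $\calA$, we get $m_n(\calS)\le a+\epsilon/2$ once $n$ exceeds a threshold independent of $F$. By \eqref{eq:sets} for $\calG$, after raising the threshold, $\Phi_\lambda^{\calS}(\calG)\wedge t<a+\epsilon$ with probability at least $1-\epsilon$. In that case some $(\bw,s)\in F$ with $s\in J$ satisfies $((\bw,s),\calG)\in\Omega$.

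This verifies Strassen's condition. We complete the coupling by drawing $\calA$ from its conditional law given $(\hat\bw,\hat s)$.
\end{proof}

\subsection{Proof of parts 2 and 3 of Theorem \ref{thm:explicit}}

Let $t=\sup_n\phi_n+3$. Apply Lemma \ref{lem:couple} to $\bw_\lambda(\calA)$, and let $\epsilon$ tend to zero slowly enough with $n$. Together with part 1, this proves part 2.

Suppose that $f$ is strongly convex. The function
\[
\bv\mapsto H_\lambda(\bw_\lambda(\calG)+\bv;\calG)-M\|\bv\|^2-\frac\lambda n\|\bG\bv\|^2
\]
is convex and has nonnegative directional derivatives at $\bzero$. Therefore
\begin{equation}\label{eq:growth}
M\|\bv\|^2+\frac\lambda n\|\bG\bv\|^2\le H_\lambda(\bw_\lambda(\calG)+\bv;\calG)-\Phi_\lambda(\calG).
\end{equation}
Averaging the entries of $\bG\bv$ over $I_j$, with $\bar\bz_j$ now the Gaussian block average, gives
\begin{equation}\label{eq:means}
|\bmu_j^T\bv|\le n_j^{-1/2}\|\bG\bv\|+\|\bar\bz_j\|\,\|\bv\|.
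\end{equation}
Taking $\bv=\bw_\lambda(\calA)-\bw_\lambda(\calG)$ and using part 2 yields $\|\bv\|_\mu\rarrowp0$.

Let $c_n$ be a median of $\psi(\bw_\lambda(\calA))$, and let $\calS_\pm=\{\bw:\pm(\psi(\bw)-c_n)\ge0\}$. For each sign, $\Phi_\lambda^{\calS_\pm}(\calA)=\Phi_\lambda(\calA)$ with probability at least $1/2$. Part 1 gives $m_n(\calS_\pm)\le\phi_n+o(1)$, and hence $\Phi_\lambda^{\calS_\pm}(\calG)\le\Phi_\lambda(\calG)+o_{\bbP}(1)$. By \eqref{eq:growth}, the distances from $\bw_\lambda(\calG)$ to $\calS_+$ and to $\calS_-$ both tend to zero in probability. Since $\|\bw_\lambda(\calG)\|=O_{\bbP}(1)$, equicontinuity gives $\psi(\bw_\lambda(\calG))-c_n\rarrowp0$. The coupling transfers this to $\calA$. \qed

\subsection{Proof of parts 2 and 3 of Theorem \ref{thm:implicit}}

Let $t=\sup_n\phi_n+3$, with $\phi_n$ from Theorem \ref{thm:implicit}, and fix $\epsilon\in(0,1)$. Choose $\lambda\ge1/\epsilon$ for which the upper limit in \eqref{eq:gap} is less than $\epsilon$. Apply Lemma \ref{lem:couple} to $\bw_\infty(\calA)$. For large $n$, with probability at least $1-3\epsilon$, we have $\Phi_\infty(\calA)+\epsilon<t$ and
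\[
H_\lambda(\bw_\infty(\calA);\calG)\le\Phi_\infty(\calA)+\epsilon\le\Phi_\infty(\calG)+2\epsilon\le\Phi_\lambda(\calG)+3\epsilon.
\]
On this event $L(\bw_\infty(\calA);\calG)\le t\epsilon$. Moreover, both $\bw_\infty(\calA)$ and $\bw_\infty(\calG)$ minimize $H_\lambda(\cdot\,;\calG)$ up to $3\epsilon$. Now let $\epsilon\to0$ slowly. The first fact and part 1 give part 2. For strongly convex $f$, the second fact together with \eqref{eq:growth} and \eqref{eq:means} gives $\|\bw_\infty(\calA)-\bw_\infty(\calG)\|_\mu\rarrowp0$.

Inequality \eqref{eq:growth} holds for either data set, so $M\|\bw_\infty(\calD)-\bw_\lambda(\calD)\|^2\le\Phi_\infty(\calD)-\Phi_\lambda(\calD)$. Both minimizers lie in $\bbB_{R(t)}$ with probability tending to one. By \eqref{eq:gap}, equicontinuity and Theorem \ref{thm:explicit}, we get $\psi(\bw_\infty(\calA))-\psi(\bw_\infty(\calG))\rarrowp0$ for independent data sets. Then \eqref{eq:median} provides $c_n$. \qed

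\section{Proof of Theorem \ref{thm:necessary}}

Let $\bSigma=\bbE\ba\ba^T\preceq K\bI$ and $\gamma=1/(2K+2)$. It suffices to show that
\begin{equation}\label{eq:goal}
\frac1n\bbE\bigl|\ba^T\bC\ba-\tr(\bSigma\bC)\bigr|\to0
\end{equation}
for every sequence of symmetric matrices with $\gamma\bI\preceq\bC\preceq2\gamma\bI$. Indeed, only symmetric matrices matter in \eqref{Q}. A symmetric $\bC_0$ of norm at most one is $2/\gamma$ times the difference of $\frac\gamma2(3\bI+\bC_0)$ and $\frac{3\gamma}2\bI$.

Given such a $\bC$, set
\[
q=\frac1n\tr(\bSigma\bC),\qquad \bB=\bC^{-1}-\frac{\bSigma}{1+q}.
\]
Then $\bI\preceq\bB\preceq\gamma^{-1}\bI$. Let $\bR=(\bA^T\bA/n+\bB)^{-1}$, let $\bR_1$ be the same matrix with the first row of $\bA$ deleted, and let $q_1=\ba_1^T\bR_1\ba_1/n$. Both resolvents have norm at most one. The Sherman--Morrison formula gives $\bzero\preceq\bR_1-\bR\preceq\bR_1\ba_1\ba_1^T\bR_1/n$ and $\bR\ba_1=\bR_1\ba_1/(1+q_1)$. By independence and exchangeability of the rows,
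\begin{equation}\label{eq:res}
\|\bbE\bR_1-\bbE\bR\|_{op}\le\frac Kn,\qquad \bbE\frac{\bR_1\ba_1\ba_1^T}{1+q_1}+(\bbE\bR)\bB=\bI.
\end{equation}
Matrix errors below are in operator norm.

\emph{Gaussian rows.} Given $\bR_1$, the variance of $q_1$ is at most $2K^2d/n^2$. Its conditional mean $\tr(\bSigma\bR_1)/n$ changes by $O(1/n)$ when one row changes, because $\bR_1$ changes by a bounded matrix of rank at most two. Efron--Stein gives $\Var(q_1)=O(1/n)$. Put $\bar q=\bbE q_1$. For unit vectors $\bu,\bv$ we have $\bbE[(\bu^T\bR_1\ba_1)^2(\ba_1^T\bv)^2]\le3K^2$. By Cauchy--Schwarz, we may thus replace $q_1$ by $\bar q$ in \eqref{eq:res} at a cost $o(1)$. It follows that
\[
\bbE\bR=\Bigl(\bB+\frac{\bSigma}{1+\bar q}\Bigr)^{-1}+o(1),\qquad \frac{\bar q}{1+\bar q}=\frac1n\tr\Bigl(\bSigma\bigl((1+\bar q)\bB+\bSigma\bigr)^{-1}\Bigr)+o(1),
\]
where the second relation uses $\bar q=\tr(\bSigma\,\bbE\bR_1)/n$. The number $q$ satisfies the second relation with no error. Its right side is nonincreasing in $\bar q$. Its left side has derivative bounded away from zero on $[0,Kd/n]$, which contains $q$ and $\bar q$. Hence $\bar q-q\to0$ and $\bbE\bR=\bC+o(1)$.

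\emph{The given rows.} Completing the square gives $\Phi_1(\calA)=\bw_0^T(\bB-\bB\bR\bB)\bw_0$. Since $\bB\succeq\bI$, every unit vector has the form $\bB\bw_0$ with $\|\bw_0\|\le1$. The hypothesis therefore implies that $\bbE\bR=\bC+o(1)$ for the given rows too. By \eqref{eq:res},
\[
\bbE q_1=q+o(1),\qquad\bbE\frac{q_1}{1+q_1}=\frac1n\tr(\bI-\bC\bB)+o(1)=\frac q{1+q}+o(1).
\]
Take expectations in the identity
\[
\frac{q_1}{1+q_1}=\frac q{1+q}+\frac{q_1-q}{(1+q)^2}-\frac{(q_1-q)^2}{(1+q)^2(1+q_1)}.
\]
This gives $\bbE[(q_1-q)^2/(1+q_1)]\to0$, so $\bbE|q_1-q|\to0$ by Cauchy--Schwarz. Jensen's inequality conditional on $\ba_1$ gives $\bbE|\ba_1^T(\bbE\bR_1)\ba_1/n-q|\to0$. Since $\bbE\bR_1=\bC+o(1)$, this is \eqref{eq:goal}. \qed

\section{Proof of Remarks and Corollaries}

\subsection{Proof of Remark \ref{rem:U}}

Let $\ba=\xi\be_1$, where $\xi=\pm n$ with probability $1/(2n^2)$ each and $\xi=0$ otherwise. Then $\bSigma=\be_1\be_1^T$ and $\eta_n\le2/n$. Take $\by=\bzero$, and let $f$ be zero at $\be_1$ and infinite elsewhere. With probability tending to one, $\bA=\bzero$ and $\Phi_1(\calA)=0$. On the other hand, $\Phi_1(\calG)\rarrowp1$.

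\subsection{Proof of Remark \ref{rem:smin}}

Let $\bP$ project onto the orthogonal complement of the means. Each block of $\bG\bP$ is a standard Gaussian matrix times a matrix of bounded norm. So $\|\bG\bP\|_{op}\le C_1\sqrt n$ with probability tending to one. For a unit vector $\bu$, the Gaussian vector $\bP\bG^T\bu$ has covariance at least a constant times $\bP$. Hence $\bbP(\|\bP\bG^T\bu\|\le2\epsilon\sqrt n)\le(C_2\epsilon)^{d-k}$ for small $\epsilon$. Take a union bound over an $\epsilon/C_1$-net of the sphere with at most $(C_3/\epsilon)^n$ points. As $\liminf d/n>1$, a small constant $\epsilon$ gives $\bG\bG^T\succeq\bG\bP\bG^T\succeq\epsilon^2n\bI$ with probability tending to one.

For the second claim we use zero rows, as in \citet[Remark 1.8]{ks}. Let $d=2n$, let all labels be $1$, and let $f=\|\cdot\|^2$. Let each row be zero with probability $(n+1)^{-1/2}$ and standard Gaussian otherwise. These rows are admissible. With probability tending to one some row is zero, so $\Phi_\infty(\calA)=\infty$. However, $\Phi_\infty(\calG)=O_{\bbP}(1)$.

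\subsection{Proof of Corollaries \ref{cor:rsv}, \ref{cor:reg} and \ref{cor:class}}

For Corollary \ref{cor:rsv}, apply Theorem \ref{thm:explicit} with $\by=\bzero$ and with $f$ zero on the closure of $\calS$ and infinite elsewhere. Then use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$.

The first claim of Corollary \ref{cor:reg} follows from part 2 of Theorem \ref{thm:explicit}, which makes $\bw_\lambda(\calA)$ a $\delta$-minimizer of the Gaussian objective with probability tending to one. The remaining claims follow from part 3 of the two theorems, since $e$ is Lipschitz on balls uniformly in $n$.

For Corollary \ref{cor:class}, a fresh sample satisfies $\bbP(|\ba^T\bv|\ge\delta)\le(K+1)\|\bv\|_\mu^2/\delta^2$ for every $\bv$. Apply this conditionally on the training data, with $\bv=\bw_\lambda(\calA)-\bw_\lambda(\calG)$. \qed

\section{Lemmata and proof of Theorem \ref{thm:cells}}\label{app:lemmata}

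Let $\btheta\sim\calN(\bzero,\bI_D/n)$ be independent of $\bz$. For $\bu\in\bbR^D$ define
\[
\varphi(\bu)=\bbE e^{\ii\bz^T\bu},\qquad\chi(\bu)=e^{\bu^T\bSigma\bu/2}\varphi(\bu),\qquad\bs(\bu)=\bbE\bigl[(\bz-\ii\bSigma\bu)e^{\ii\bz^T\bu}\bigr]\in\mathbb C^D.
\]
The vector $\bs(\bu)$ is the error in Gaussian integration by parts, and
\begin{equation}\label{eq:gradchi}
\nabla\chi(\bu)=\ii\,e^{\bu^T\bSigma\bu/2}\,\bs(\bu).
\end{equation}
This error need not be small. We will show instead that it takes few essentially different values. By Cauchy--Schwarz, applied to the real and imaginary parts of a complex random variable $\xi$,
\begin{equation}\label{eq:bessel}
\|\bbE[\bz\xi]\|^2\le K\,\bbE|\xi|^2.
\end{equation}
In particular, $\|\bs(\bu)\|\le\sqrt K+K\|\bu\|$.

\begin{lemma}\label{lem:shift}
Let $\sigma>0$ and $\bu_1,\dots,\bu_N\in\bbB_r$. Suppose that $E_1,\dots,E_N$ are disjoint Borel sets with $\bbP(\bu_l+\sigma\btheta\in E_l)\ge1/2$. Then $N\le4\exp(nr^2/\sigma^2)$.
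\end{lemma}

\begin{proof}
The density of the law of $\bu_l+\sigma\btheta$ with respect to that of $\sigma\btheta$ has second moment $\exp(n\|\bu_l\|^2/\sigma^2)$. Cauchy--Schwarz gives $1/4\le\exp(nr^2/\sigma^2)\,\bbP(\sigma\btheta\in E_l)$. Sum over $l$.
\end{proof}

The next lemma is the only place where the proof of Theorem \ref{thm:cells} uses \eqref{Q}. It says that a random shift of any fixed size changes $\bs$, to leading order, only by a known scalar factor.

\begin{lemma}\label{lem:stable}
Fix $r,\sigma>0$ and put $\bar\rho=\exp(-\sigma^2\tr\bSigma/(2n))$. Then $\bar\rho$ is bounded away from zero, and
\[
\sup_{\|\bu\|\le r}\bbE\bigl\|\bs(\bu+\sigma\btheta)-\bar\rho\,\bs(\bu)\bigr\|^2\to0.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\tr\bSigma\le KD=O(n)$. The map $\bs$ is continuously differentiable, with Jacobian
\[
\nabla\bs(\bu)=\ii\,\bbE\bigl[(\bz\bz^T-\bSigma)e^{\ii\bz^T\bu}\bigr]+\bSigma\bu\,\bbE\bigl[\bz^Te^{\ii\bz^T\bu}\bigr].
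\]
Let $\xi$ be a real random variable with $|\xi|\le1$. The symmetric matrix $\bbE[(\bz\bz^T-\bSigma)\xi]$ has operator norm at most $2K$. By \eqref{Q} and duality, its nuclear norm is at most $n\eta_n$. Its squared Frobenius norm is therefore at most $2Kn\eta_n$. Applying this to $\cos(\bz^T\bu)$ and $\sin(\bz^T\bu)$, and using \eqref{eq:bessel} for the rank-one term, we obtain
\[
\|\nabla\bs(\bu)\|_F^2\le8Kn\eta_n+2K^3\|\bu\|^2\qquad\text{for all }\bu\in\bbR^D.
\]
For $\|\bu\|\le r$, the Gaussian Poincar\'e inequality now gives
\begin{equation}\label{eq:poincare}
\bbE\bigl\|\bs(\bu+\sigma\btheta)-\bbE\bs(\bu+\sigma\btheta)\bigr\|^2\le8K\sigma^2\eta_n+\frac{2K^3\sigma^2}n\Bigl(r^2+\frac{\sigma^2D}n\Bigr)\to0.
\end{equation}

It remains to compute the mean. Let $\rho=\exp(-\sigma^2\|\bz\|^2/(2n))$. Integrating over $\btheta$ gives $\bbE_{\btheta}e^{\ii\sigma\bz^T\btheta}=\rho$ and $\bbE_{\btheta}[\sigma\btheta e^{\ii\sigma\bz^T\btheta}]=\ii\sigma^2\rho\,\bz/n$. Hence
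\[
\bbE\bs(\bu+\sigma\btheta)=\bbE\Bigl[\Bigl(\bz-\ii\bSigma\bu+\frac{\sigma^2}n\bSigma\bz\Bigr)\rho\,e^{\ii\bz^T\bu}\Bigr].
\]
By \eqref{Q} with $\bC=\bI$, we have $\bbE|\rho-\bar\rho|^2\le\bbE|\rho-\bar\rho|\le\sigma^2\eta_n/2$. So \eqref{eq:bessel} yields
\[
\bigl\|\bbE\bs(\bu+\sigma\btheta)-\bar\rho\,\bs(\bu)\bigr\|\le(\sqrt K+Kr)\,\sigma\sqrt{\eta_n}+\frac{\sigma^2K^{3/2}}n\to0.
\]
Together with \eqref{eq:poincare}, this proves the lemma.
\end{proof}

For $r>0$ define a continuous seminorm on $\bbR^D$ by
\[
[\bv]_r=\sup_{\|\bu\|\le r}|\bv^T\nabla\chi(\bu)|.
\]

\begin{lemma}\label{lem:width}
For each fixed $r$, we have $\bbE[\btheta]_r\to0$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Choose a maximal family $\bu_1,\dots,\bu_N\in\bbB_r$ for which the vectors $\bs(\bu_l)$ are pairwise more than $\delta$ apart. For any fixed $\sigma$, the sets
\[
E_l=\{\bu\in\bbR^D:\|\bs(\bu)-\bar\rho\,\bs(\bu_l)\|\le\bar\rho\delta/2\}
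\]
are disjoint. By Lemma \ref{lem:stable} and Markov's inequality, they satisfy the hypothesis of Lemma \ref{lem:shift} for large $n$. Thus $\limsup n^{-1}\log N\le r^2/\sigma^2$. Since $\sigma$ is arbitrary, $\log N=o(n)$.

Every $\bs(\bu)$ with $\bu\in\bbB_r$ is within $\delta$ of some $\bs(\bu_l)$. The usual bound on a maximum of Gaussian variables, applied to real and imaginary parts, gives
\[
\bbE\sup_{\|\bu\|\le r}|\btheta^T\bs(\bu)|\le\delta\sqrt{\frac Dn}+2(\sqrt K+Kr)\sqrt{\frac{2\log(2N)}n}.
\]
Let $n\to\infty$ and then $\delta\to0$. By \eqref{eq:gradchi}, $\bbE[\btheta]_r$ is at most $e^{Kr^2/2}$ times the left side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cells}]
If two admissible vectors are given, let $[\cdot]_r$ denote the sum of their seminorms. Lemma \ref{lem:width} holds for this sum as well.

\emph{Step 1: a partition with small diameters.} Fix an integer $r\ge1$. Choose a maximal family $\bu_1,\dots,\bu_N\in\bbB_R$ whose pairwise $[\cdot]_r$-distances exceed $1/r$. The sets $E_l=\{\bu:[\bu-\bu_l]_r\le1/(2r)\}$ are disjoint. By Lemma \ref{lem:width}, for each fixed $\sigma$ they satisfy the hypothesis of Lemma \ref{lem:shift} for large $n$. So again $\log N=o(n)$. By maximality, $\bbB_R$ can be partitioned into $N$ sets of $[\cdot]_r$-diameter at most $2/r$.

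\emph{Step 2: choosing the points.} Let $\calS_1$ be one of these sets. As long as $\calS_l$ is nonempty, let $\bp_l$ minimize $\bp^T\bSigma\bp$ over its closed convex hull, and put
\[
\calS_{l+1}=\{\bw\in\calS_l:\bp_l^T\bSigma(\bw-\bp_l)>1/r\}.
\]
Optimality gives $\bp_l^T\bSigma(\bw-\bp_l)\ge0$ on $\calS_l$. If $\calS_{l+1}$ is nonempty, then $\bp_l^T\bSigma(\bp_{l+1}-\bp_l)\ge1/r$, and hence
\[
\bp_{l+1}^T\bSigma\bp_{l+1}\ge\bp_l^T\bSigma\bp_l+2/r.
\]
The process therefore stops after at most $1+KR^2r/2$ steps. Our cells are the nonempty sets $\calC=\calS_l\setminus\calS_{l+1}$, with $\bp_{\calC}=\bp_l$. This point lies in the closed convex hull of $\calS_1$. Hence $\bp_{\calC}\in\bbB_R$ and
\begin{equation}\label{eq:cell}
[\bw-\bp_{\calC}]_r\le\frac2r,\qquad\bigl|\bp_{\calC}^T\bSigma(\bw-\bp_{\calC})\bigr|\le\frac1r\qquad\text{for all }\bw\in\calC.
\end{equation}
For each fixed $r$ there are $e^{o(n)}$ cells in total. This remains true if $r=r_n\to\infty$ slowly enough, and we use the partition for such a sequence.

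\emph{Step 3: characteristic functions.} Fix $\bt\in\bbR^q$. Let $\bw_1,\dots,\bw_q$ lie in a cell with point $\bp$, and put $a=\sum_lt_l$ and $\bv=\sum_lt_l(\bw_l-\bp)$. The characteristic functions at $\bt$ of the two vectors in the theorem are
\[
\varphi(a\bp+\bv)\qquad\text{and}\qquad\varphi(a\bp)\,e^{-\bv^T\bSigma\bv/2}.
\]
Both $a\bp$ and $a\bp+\bv$ have norm at most $R\|\bt\|_1$, so the segment between them lies in $\bbB_{r_n}$ for large $n$. By \eqref{eq:cell},
\[
|\chi(a\bp+\bv)-\chi(a\bp)|\le[\bv]_{r_n}\le2\|\bt\|_1/r_n.
\]
Multiplying by $\exp(-(a\bp+\bv)^T\bSigma(a\bp+\bv)/2)\le1$ gives
\[
\Bigl|\varphi(a\bp+\bv)-\varphi(a\bp)\,e^{-\bv^T\bSigma\bv/2}\,e^{-a\bp^T\bSigma\bv}\Bigr|\le2\|\bt\|_1/r_n.
\]
Also $|a\bp^T\bSigma\bv|\le\|\bt\|_1^2/r_n$ by \eqref{eq:cell}. So the two characteristic functions differ at $\bt$ by $o(1)$, uniformly over cells and points.

Now choose any sequence of cells and points. The two resulting sequences of random vectors in $\bbR^q$ have bounded second moments, so they are tight. Along any subsequence on which both converge in law, the limits have the same characteristic function. Since $d_{BL}$ metrizes weak convergence, their distance tends to zero. The choice was arbitrary, so the convergence is uniform.
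\end{proof}

\section{Proof of Proposition \ref{prop:block}}\label{app:block}

Take the partition from Theorem \ref{thm:cells} that is common to $\bz$ and $\bz'$. It has $N=e^{o(n)}$ cells and does not depend on $h$. Given $h$, we ignore the cells on which $h$ is identically infinite. We work with $\bZ$, as the argument for $\bZ'$ is the same.

Let $\bg_1,\dots,\bg_m\sim\calN(\bzero,\bSigma)$ be independent of each other and of $\bZ$. For $\bw$ in a cell $\calC$, define
\[
r_i(\bw)=\bz_i^T\bw-b_i,\qquad\tilde r_i(\bw)=\bz_i^T\bp_{\calC}+\bg_i^T(\bw-\bp_{\calC})-b_i.
\]
For $T\in(0,\infty]$, let $\ell_T(x)=x^2\wedge T$ and
\[
V_T(\calC)=\inf_{\bw\in\calC}\Bigl\{\frac1n\sum_{i=1}^m\ell_T(r_i(\bw))+h(\bw)\Bigr\},\qquad V_T=\min_{\calC}V_T(\calC).
\]
Thus $V_\infty=V(\bZ,h)$. Define $\tilde V_T(\calC)$ in the same way using $\tilde r_i$. By \eqref{U}, \eqref{eq:ui} and \eqref{eq:b},
\[
\tau(T):=\sup_n\frac1n\sum_{i=1}^m\sup_{\bw\in\bbB_R}\bbE\Bigl[(r_i(\bw)^2-T)_++(\tilde r_i(\bw)^2-T)_+\Bigr]\to0\quad\text{as }T\to\infty.
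\]

\begin{lemma}\label{lem:trunc}
We have $\bbE|V_\infty-V_T|\le\tau(T)$, and $\bbE|\tilde V_\infty(\calC)-\tilde V_T(\calC)|\le\tau(T)$ for every cell.
\end{lemma}

\begin{proof}
First restrict $\bw$ to a finite set on which $h$ is finite, and truncate the losses one at a time. At step $i$, let $J(\bw)$ be $n$ times the objective without its $i$th loss term. Let $\bu$ minimize $J$, with ties broken by a fixed order. Then $\bu$ is independent of $r_i$. Put $x=\min_{\bw}\{J(\bw)+r_i(\bw)^2\}$. We have
\[
\min_{\bw}\{J(\bw)+\ell_T(r_i(\bw))\}=x\wedge(J(\bu)+T),\qquad x\le J(\bu)+r_i(\bu)^2.
\]
So this step lowers the minimum of the objective by at most $(r_i(\bu)^2-T)_+/n$. Taking expectations and summing over $i$ gives the bound $\tau(T)$.

In general, choose a countable dense subset of the graph $\{(\bw,h(\bw)):h(\bw)<\infty\}$. The minima over its finite initial segments decrease to the full infima, and dominated convergence applies. The same proof works for $\tilde r_i$ on one cell.
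\end{proof}

\begin{lemma}\label{lem:swap}
For fixed $T<\infty$, we have $\sup_h\max_{\calC}|\bbE V_T(\calC)-\bbE\tilde V_T(\calC)|\to0$.
\end{lemma}

\begin{proof}
Fix $\epsilon,\beta>0$.

\emph{Discretization.} Split $\calC\cap\{h<\infty\}$ into at most $(1+2R/\epsilon)^D$ pieces of Euclidean diameter at most $2\epsilon$. In each piece, choose a point where $h$ is within $\epsilon$ of its infimum on that piece. Call the set of chosen points $\calW$. The loss $\ell_T$ is $2\sqrt T$-Lipschitz. Hence restricting to $\calW$ raises $V_T(\calC)$ by at most
\[
\epsilon+4\epsilon\sqrt T\sup_{\|\bv\|\le1}\frac1n\sum_i|\bz_i^T\bv|.
\]
By symmetrization and contraction, with independent random signs $\varepsilon_i$,
\[
\bbE\sup_{\|\bv\|\le1}\frac1n\sum_i|\bz_i^T\bv|\le\sqrt K+\frac2n\bbE\Bigl\|\sum_i\varepsilon_i\bz_i\Bigr\|\le\sqrt K+2\sqrt{KD/n}.
\]
The same bounds hold for $\tilde V_T(\calC)$, with $\bg_i$ in place of $\bz_i$. So both expected errors are at most $C_T\epsilon$, for a constant $C_T$ independent of $h$ and $\calC$.

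\emph{Smoothing.} The minimum over $\calW$ differs from
\[
F=-\frac1{\beta n}\log\sum_{\bw\in\calW}\exp\Bigl(-\beta\sum_i\ell_T(r_i(\bw))-\beta n\,h(\bw)\Bigr)
\]
by at most $\log|\calW|/(\beta n)$. The same is true of the analogous quantity $\tilde F$ built from $\tilde r_i$.

\emph{Replacement.} Change $r_i$ to $\tilde r_i$ for one index at a time. At step $i$, condition on all $(\bz_l,\bg_l)$ with $l\ne i$. The conditional expectation of $F$ changes by $(\bbE\log Y-\bbE\log\tilde Y)/(\beta n)$, where
\[
Y=\sum_{\bw\in\calW}\nu(\bw)e^{-\beta\ell_T(r_i(\bw))},\qquad\tilde Y=\sum_{\bw\in\calW}\nu(\bw)e^{-\beta\ell_T(\tilde r_i(\bw))}.
\]
Here $\nu$ is a probability measure on $\calW$ that is fixed by the conditioning.

For a fixed integer $q$, expand $Y^q$ and $\tilde Y^q$ as averages over $q$-tuples of points of $\calC$. The function
\[
(x_1,\dots,x_q)\mapsto\prod_{l\le q}e^{-\beta\ell_T(x_l-b_i)}
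\]
is bounded and Lipschitz, with constants independent of $b_i$. Theorem \ref{thm:cells} therefore gives $\bbE Y^q-\bbE\tilde Y^q\to0$, uniformly in $i$, $\calC$, $\calW$ and $\nu$. Both variables take values in $[e^{-\beta T},1]$, where the logarithm is a uniform limit of polynomials. Hence $|\bbE\log Y-\bbE\log\tilde Y|\le\delta_n$ for a sequence $\delta_n\to0$ with the same uniformity.

Summing over the $m\le n$ steps gives $|\bbE F-\bbE\tilde F|\le\delta_n/\beta$. Altogether,
\[
|\bbE V_T(\calC)-\bbE\tilde V_T(\calC)|\le2C_T\epsilon+\frac{2D\log(1+2R/\epsilon)}{\beta n}+\frac{\delta_n}\beta.
\]
Let $n\to\infty$, then $\beta\to\infty$, and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Changing one row changes $V_T(\calC)$ by at most $T/n$. The bounded differences inequality and the subgaussian maximal inequality give
\[
\bbE\max_{\calC}|V_T(\calC)-\bbE V_T(\calC)|\le T\sqrt{\frac{\log(2N)}{2n}}\to0.
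\]
This is where the bound on the number of cells is used. Combine it with Lemmas \ref{lem:trunc} and \ref{lem:swap}, and let $n\to\infty$ and then $T\to\infty$. We obtain
\begin{equation}\label{eq:hybrid}
\sup_h\bbE\Bigl|V(\bZ,h)-\min_{\calC}\bbE\tilde V_\infty(\calC)\Bigr|\to0.
\end{equation}

It remains to remove the dependence of $\bbE\tilde V_\infty(\calC)$ on the law of $\bz$. Write $\bp=\bp_{\calC}$, $\bxi=\bZ\bp-\bb$ and $\alpha=\|\bxi\|/\sqrt n$. Let $\bN$ have rows $\bg_i^T$, so that
\[
\tilde V_\infty(\calC)=\inf_{\bw\in\calC}\Bigl\{\frac1n\|\bxi+\bN(\bw-\bp)\|^2+h(\bw)\Bigr\}.
\]
The matrix $\bN$ is independent of $\bxi$, and its law is invariant under left multiplication by orthogonal matrices. Conditionally on $\bxi$, we may therefore rotate $\bxi$ to $\alpha\sqrt n\,\be_1$. Thus $\bbE\tilde V_\infty(\calC)=\bbE\Psi_{\calC}(\alpha)$, where
\[
\Psi_{\calC}(x)=x^2+\bbE\inf_{\bw\in\calC}\Bigl\{\frac{2x}{\sqrt n}\bg_1^T(\bw-\bp)+\frac1n\|\bN(\bw-\bp)\|^2+h(\bw)\Bigr\}.
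\]
The second term is Lipschitz in $x$, with constant at most $4R\sqrt{KD/n}$.

Put $\bar\alpha_{\calC}=(\bbE\alpha^2)^{1/2}$. Since $\alpha^2=\frac1n\sum_ir_i(\bp)^2$ is a sum of independent terms, truncating the squares at $T$ gives
\[
\bbE|\alpha^2-\bar\alpha_{\calC}^2|\le2\tau(T)+T/\sqrt n.
\]
So the left side tends to zero uniformly in $\calC$. As $|\alpha-\bar\alpha_{\calC}|^2\le|\alpha^2-\bar\alpha_{\calC}^2|$, it follows that
\[
\sup_h\max_{\calC}\bigl|\bbE\tilde V_\infty(\calC)-\Psi_{\calC}(\bar\alpha_{\calC})\bigr|\to0.
\]
By \eqref{eq:hybrid}, we may take $v_n(h)=\min_{\calC}\Psi_{\calC}(\bar\alpha_{\calC})$. Given the common partition, this number depends on the law of $\bz$ only through $\bbE\bz$ and $\bSigma$. The same number therefore serves for $\bZ'$.
\end{proof}

\end{document}
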